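# THE TRADE-OFF BETWEEN STEP-SIZE FEEDBACK AND CONVERGENCE RATE IN NON-ELITIST ISOTROPIC EVOLUTION STRATEGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic search $x_{t+1}=T_t(x_t,y_t)$ the step size may follow a schedule or react to the course of the search. We determine how far the first mechanism can replace the second for the non-elitist evolution strategy with fixed recombination weights and isotropic Gaussian mutations in $\mathbb R^d$, $d\ge2$. Suppose that the schedule is revised, on average, at most once in $b$ generations. Then, for every objective function and every revision rule, the rate of linear convergence is at most $(1+o(1))\rho$ as $\max(d,b)\to\infty$, where $\rho\asymp1/(d+\ln b)$ solves an explicit equation. A comparison-based rule using at most one bit of feedback per $b$ generations attains $(1-o(1))\rho$ on the sphere function. On smooth strongly convex functions with a known bound on the condition number it loses only a constant factor. In particular, linear convergence requires revisions with positive frequency, while on the sphere the best fully adaptive rate is retained as $d\to\infty$ if and only if $\ln b=o(d)$.

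*Key words and phrases.* Stochastic optimization, non-autonomous search, evolution strategies, convergence rate, Lyapunov function, large deviations.

## 1. Introduction

A stochastic method for the problem $\min f(x)$ has to shorten its steps as it approaches a solution. Tarłowski [15] gives general convergence conditions for algorithms of the form
$$x_{t+1}=T_t(x_t,y_t),$$
and this equation offers two ways of shortening them. The method $T_t$ may depend on time, or the step size may be a part of the state $x_t$, as in adaptive evolution strategies. The theorems of [15] treat both mechanisms alike, since they do not concern speed. We ask how much speed is lost when adaptation is replaced, entirely or in part, by dependence on time.

The extreme cases have been studied. Algorithms which adapt the step size in every generation can converge linearly, see [1, 8]. Their optimal rate on the sphere function in high dimension is classical [2, 12]. A fixed step distribution gives slower convergence [3, 4], and so does the wider class of "lazy" methods of [16]. Tikhomirov [17] proved that symmetric Markov search needs at least of order $|\ln\varepsilon|$ evaluations to reach accuracy $\varepsilon$, and time-dependent monotone searches come within a factor $\ln|\ln\varepsilon|$ of this order [14]. Geometric schedules are analyzed in [9] and, for a related stochastic gradient method, in [13]. Scheduled and adaptive mutation rates on bit strings are compared in [5]. We know of no published result giving the best convergence rate as a function of the amount of feedback.

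We obtain such a result for the standard evolution strategy with weighted recombination. The algorithm holds a schedule of future step sizes, and may replace it, at times and in a manner of its own choice, once in $b$ generations on average. On the sphere its best rate is asymptotically the solution $\rho$ of
$$\rho\ln b=\int_0^{s_0}\sqrt{\Big(c(s)^2-\frac{2\rho d}{\mu}\Big)_+}\,ds,\tag{1.1}$$
where $c$, $s_0$ and $\mu$ depend only on the weights. No objective function allows a better rate. The formula holds uniformly as $\max(d,b)\to\infty$. It gives the classical rate when $\ln b=o(d)$, and a constant over $\ln b$ when $d=o(\ln b)$. Thus feedback cannot be dispensed with, but a frequency exponentially small in $d$ already gives the optimal order $1/d$.

The main difficulty is to exclude all schedules, including irregular and non-monotone ones. We bound the distance to the solution from below by a family of linear forms in the step sizes, and average them over the time shifts of one escape path. Every step size then receives a positive coefficient, whatever the schedule. The escape path is suggested by the Freidlin–Wentzell theory [7]. The matching algorithm combines three known ideas: an exponential Lyapunov function [10], used for geometric schedules in [13], the path length test of [11], and backtracking as in noisy binary search [6].

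Section 2 describes the algorithm and states Theorem 1, on schedules without feedback, and Theorem 2, the main result. Section 3 contains the estimates which limit the speed. In Section 4 we construct a Lyapunov function for geometric schedules. Both theorems are proved in Section 5.

## 2. The algorithm and the convergence rate

Fix $\lambda\ge2$ and weights $w_1\ge\dots\ge w_\lambda\ge0$, not all equal, with $\sum w_i=1$. Put $\mu=1/\sum w_i^2$. Let $(\Omega,\Sigma,P)$ be a probability space with a filtration $(\mathcal F_t)$, let $d\ge2$ and let $X_0\in\mathbb R^d$. We consider
$$X_{t+1}=X_t+\sigma_tY_t,\qquad Y_t=\sum_{i=1}^\lambda w_iG_t^{\pi_t(i)},\tag{2.1}$$
where

- $G_t^1,\dots,G_t^\lambda$ are independent standard Gaussian vectors, which are $\mathcal F_{t+1}$-measurable and jointly independent of $\mathcal F_t$,
- the step size $\sigma_t>0$ is $\mathcal F_t$-measurable,
- the *selection* $\pi_t$ is an $\mathcal F_{t+1}$-measurable permutation of $\{1,\dots,\lambda\}$.

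The algorithm *runs on* $f$ if $\pi_t$ arranges the values $f(X_t+\sigma_tG_t^i)$ in nondecreasing order. This includes the $(1,\lambda)$ and $(\mu/\mu,\lambda)$ strategies with one step size per generation. Elitist selection and covariance adaptation are not covered. Our limits on the speed hold for every selection, so they also allow noisy and time-dependent objectives.

A *control* is a sequence of $\mathcal F_t$-measurable schedules $\Pi_t\in(0,\infty)^{\mathbb N}$ with $\sigma_t=\Pi_t(t)$. The number of *revisions* up to time $t$ is
$$N_t=\#\{1\le j\le t:\ \Pi_j\ne\Pi_{j-1}\}.$$
Every step-size rule can be written in this form with $N_t\le t$. A control is *non-adaptive* if $N_t\equiv0$. A control may depend on the objective function and on the position of its minimizer.

Let $\xi_{(1)}\ge\dots\ge\xi_{(\lambda)}$ be the order statistics of $\lambda$ independent standard normal variables. Define
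$$M=\sum_iw_i\xi_{(i)},\qquad\kappa(s)=-\ln Ee^{-sM},\qquad c(s)=\frac{\kappa(s)}s,\qquad c_0=c(0)=EM>0.$$
The function $\kappa$ is smooth and strictly concave, and $\kappa(0)=0$. Hence
$$I(s):=\kappa(s)-s\kappa'(s)=-s^2c'(s)>0\quad\text{for }s>0.$$
As $P(M<0)>0$, the function $c$ has a unique zero $s_0>0$. For $x\ge0$ and $(D,A)\in[0,\infty)^2\setminus\{0\}$ let
$$\Phi(x)=\int_0^{s_0}\sqrt{(c(s)^2-2x)_+}\,ds,\qquad\rho(D,A)=\min\{\rho>0:\ \Phi(\rho D)\le\rho A\}.\tag{2.2}$$
The function $\Phi$ is continuous and nonincreasing, and it is positive exactly on $[0,c_0^2/2)$. It follows that $\rho$ is positive, continuous, nonincreasing in each variable and homogeneous of degree $-1$. In particular $\rho(D,A)\asymp1/(D+A)$, and
$$\rho(D,0)=\frac{c_0^2}{2D},\qquad\rho(0,A)=\frac{\Phi(0)}A.$$
For integers $d\ge2$ and $b\ge1$ we write
$$\rho_{d,b}=\rho(d/\mu,\ln b).$$

The intuition is as follows. If $f(x)=|x|^2$ and $\sigma_t=e^{-\rho t}$, then $z=|X_t|/\sigma_t$ changes in one generation by about $\rho z+D/(2z)-M$, where $D=d/\mu$. It escapes to infinity after a time whose logarithm is about the area of $\{(z,s)\in(0,\infty)^2:\rho z+D/(2z)<c(s)\}$. This area is $\Phi(\rho D)/\rho$.

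For $L\ge1$ let $\mathcal C_L$ consist of the strictly increasing transformations of differentiable functions $f:\mathbb R^d\to\mathbb R$ such that
$$\tfrac12|y|^2\le f(x+y)-f(x)-\langle\nabla f(x),y\rangle\le\tfrac L2|y|^2\quad\text{for all }x,y.\tag{2.3}$$
It contains all smooth strongly convex functions with condition number at most $L$. Put
$$\chi=L+\mu(L-1).$$
For the sphere function $|x-x^\star|^2$ we have $L=\chi=1$.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $L\ge1$. There is $K=K(w,\varepsilon,L)$ such that the following holds for all $d\ge2$ and $b\ge K$.*

**(a)** *For every non-adaptive control, every selection and every $x^\star\ne X_0$,*
$$P\big(|X_b-x^\star|\le|X_0-x^\star|\,e^{-(1+\varepsilon)\rho_{d,b}\,b}\big)\le\varepsilon.$$

**(b)** *Let the algorithm run on $f\in\mathcal C_L$ with minimizer $x^\star$. Let $\sigma_t=\sigma_0e^{-\tau t}$, where $\tau=(1-\varepsilon)\rho_{d,b}/\chi$ and $\sigma_0\ge\sqrt L\,|X_0-x^\star|$. Then*
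$$P\big(|X_t-x^\star|\le(c_0/\tau)\,\sigma_0e^{-\tau t}\ \text{ for all }t\le b\big)\ge1-\varepsilon.$$

For large $b\ge d^2$ the factor $c_0/\tau$ is negligible on the logarithmic scale. For such budgets a geometric schedule is therefore asymptotically optimal on the sphere among all non-adaptive controls.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $L\ge1$. There is $K=K(w,\varepsilon,L)$ such that the following holds for all $d\ge2$ and $b\ge1$ with $\max(d,b)\ge K$.*

**(a)** *For every control, every selection and every $x^\star\neq X_0$, almost surely only finitely many $t$ satisfy both*
$$N_t\le t/b\qquad\text{and}\qquad|X_t-x^\star|\le e^{-(1+\varepsilon)\rho_{d,b}\,t}.$$

**(b)** *There is a control with $N_t\le t/b$ such that, for every $f\in\mathcal C_L$ with minimizer $x^\star$ and all initial values $X_0,\sigma_0$, the algorithm running on $f$ satisfies*
$$\liminf_{t\to\infty}\frac1t\ln\frac1{|X_t-x^\star|}\ge(1-\varepsilon)\frac{\rho_{d,b}}\chi\quad a.s.$$
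*Its rule depends only on $w,\varepsilon,L,d,b$. Each revision takes place at a fixed time and uses one bit, computed from the vectors $Y_t$.*

**Corollary 1.** *For the algorithm (2.1) and $x^\star\neq X_0$:*

1. *Almost surely, $\liminf t^{-1}\ln(1/|X_t-x^\star|)>0$ implies $\liminf N_t/t>0$.*
2. *Every non-adaptive control satisfies $\displaystyle\limsup_{t\to\infty}\frac{\ln t}t\ln\frac1{|X_t-x^\star|}\le\Phi(0)$ a.s.*
3. *Let $d\to\infty$ and $b=b(d)$. On the sphere, controls with $N_t\le t/b$ can attain the optimal almost sure rate $(1+o(1))\mu c_0^2/(2d)$ of unrestricted controls if and only if $\ln b=o(d)$.*

**Remark 1.** The same law holds when feedback is measured by entropy. Suppose that the step sizes take countably many values and that $(\sigma_0,\dots,\sigma_t)$ has entropy at most $t/b$ bits. Let $\Pi_t$ extend $\sigma_0,\dots,\sigma_t$ by choosing repeatedly the most probable next value, with a fixed rule for ties. The largest atom $p$ of a distribution with entropy $H$ nats satisfies $1-p\le-\ln p\le H$. So the chain rule gives $EN_t\le(t/b)\ln2$. By Fatou's lemma, $N_t\le t/b$ infinitely often with positive probability. By Theorem 2(a), no rate above $(1+\varepsilon)\rho_{d,b}$ can then hold almost surely. The control of Theorem 2(b) satisfies this entropy bound.

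## 3. Some tools from the theory of large deviations

If an assertion of the theorems failed for every $K$, it would fail along a sequence of pairs $(d,b)$ for which, with $D=d/\mu$,
$$S:=D+\ln b\to\infty,\qquad D/S\to\delta,\qquad(\ln b)/S\to a.\tag{3.1}$$
We fix such a sequence and prove that the assertions hold *eventually*, that is, from some term on. Put $\alpha=\rho(\delta,a)$. By homogeneity and continuity,
$$S\rho_{d,b}\to\alpha.$$
Unless stated otherwise, limits refer to (3.1). Constants $C$ do not depend on the term of the sequence. All estimates are uniform in the control, the selection and the objective function. We take $x^\star=0$.

Let $r_t=|X_t|$ and assume $r_0>0$. Then $r_t>0$ a.s. for all $t$. Let $e_t=X_t/r_t$, let $\perp$ denote the projection orthogonal to $e_t$, and define
$$M_t=\max_\pi\Big(-\sum_iw_i\langle G_t^{\pi(i)},e_t\rangle\Big),\qquad B_t=\min_\pi\Big|\sum_iw_i(G_t^{\pi(i)})^\perp\Big|.$$
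By rotation invariance, $(M_t,B_t)$ is independent of $\mathcal F_t$. So these pairs are independent copies of a pair $(M,B)$ with independent components, where $M$ is as in Section 2. The variable $\mu B^2$ is the minimum of $\lambda!$ chi-square variables with $d-1$ degrees of freedom. Hence, for $x>0$,
$$P(M>x)\le\lambda e^{-x^2/2},\qquad P(B<x)\le Cx,\qquad EB^2\le D.\tag{3.2}$$
If $d\to\infty$, then $B^2/D\to1$ in probability and $E(D/B^2)^2$ is eventually bounded. In all cases $\beta:=EB$ satisfies $\beta/\sqrt S\to\sqrt\delta$.

The component of $X_{t+1}$ along $e_t$ is at least $r_t-\sigma_tM_t$, and the orthogonal component has length at least $\sigma_tB_t$. Therefore
$$r_{t+1}\ge\Psi(r_t,\sigma_t,M_t,B_t),\qquad\Psi(r,\sigma,M,B)=\sqrt{(r-\sigma M)_+^2+\sigma^2B^2}.\tag{3.3}$$
For $0\le p\le p'$ the Cauchy–Schwarz inequality gives the linear bound
$$p'\,\Psi(r,\sigma,M,B)\ge pr+\sigma\big(\sqrt{p'^2-p^2}\,B-pM\big).\tag{3.4}$$
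Taking $p=B$ and $p'=\sqrt{B^2+M^2}$ we get $\Psi\ge rB/\sqrt{B^2+M^2}$. Thus
$$\ln\frac{r_t}{r_{t+1}}\le\gamma_t:=\frac12\ln\Big(1+\frac{M_t^2}{B_t^2}\Big),\qquad E\gamma_t^2\le C,\tag{3.5}$$
where the moment bound follows from (3.2).

For a deterministic schedule define the *comparison chain* by $\hat r_{t+1}=\Psi(\hat r_t,\sigma_t,M_t,B_t)$. The function $\Psi$ is nondecreasing in $r$. So if $\hat r_0=r_0$, then $r_t\ge\hat r_t$ for as long as the algorithm follows that schedule.

We first construct the escape path.

**Lemma 1.** *Let $a>0$ and $\alpha_1>\alpha$. There is $q:\mathbb R\to[0,\infty)$, continuous outside $0$, with $q(x)\le Ce^{-|x|/C}$, such that $e^{\alpha_1x}q(x)$ is nondecreasing and*
$$\int_{\mathbb R}I(q(x))\,dx<a.$$
*Moreover, with $q_j=q(j/S)$, the sum*
$$\Gamma=\sum_{j\in\mathbb Z}\Big(\beta\sqrt{e^{2\alpha_1/S}q_{j+1}^2-q_j^2}-q_j\kappa'(q_j)\Big)$$
*satisfies $\liminf\Gamma/S>0$.*

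*Proof.* For $q$ with the stated continuity and decay, and for a smooth $F$ with $F(0)=0$, dominated convergence gives
$$\frac1S\sum_jF(q_j)\to\int F(q(x))\,dx.\tag{3.6}$$

Suppose first that $\delta=0$, so that $\alpha a=\Phi(0)$. Take $s_1>s_0$, and let $q(x)=s_1e^{-\alpha_1x}$ for $x\ge0$ and $q(x)=0$ for $x<0$. Dropping the square roots and using (3.6), we get $\liminf\Gamma/S\ge-\kappa(s_1)/\alpha_1>0$. Furthermore,
$$\int I(q)\,dx=\frac1{\alpha_1}\Big(\int_0^{s_1}c(s)\,ds-\kappa(s_1)\Big).$$
This tends to $\Phi(0)/\alpha_1<a$ as $s_1\downarrow s_0$, so it suffices to take $s_1$ close to $s_0$.

Now let $\delta>0$. Since $\Phi(\alpha\delta)=\alpha a>0$, we can choose $\alpha_0\in(\alpha,\alpha_1)$ with $2\alpha_0\delta<c_0^2$. Define $s_1\in(0,s_0)$ by $c(s_1)^2=2\alpha_0\delta$, and on $[0,s_1]$ put
$$\Delta=\sqrt{c^2-2\alpha_0\delta},\qquad u_\pm=(c\pm\Delta)/\delta.$$
The numbers $u_\pm>0$ are the roots of $\delta u^2/2-cu+\alpha_0=0$. Consequently
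$$\alpha_0\pm u_\pm\Delta=\frac{\delta u_\pm^2}2,\qquad\frac1{u_+}+\frac1{u_-}=\frac c{\alpha_0},\qquad\Delta\Delta'=cc'.\tag{3.7}$$
Define $q(x)\in(0,s_1]$ by
$$|x|=\int_{q(x)}^{s_1}\frac{ds}{s\,u(s)\Delta(s)},$$
where $u=u_+$ for $x<0$ and $u=u_-$ for $x\geq0$. The integral converges at $s_1$ because $c'(s_1)<0$, and it diverges logarithmically at $0$. Hence $q$ is continuous, is $C^1$ outside $0$, and decays exponentially. By (3.7),
$$\alpha_0+q'/q=\delta u(q)^2/2>0,$$
so $e^{\alpha_1x}q(x)$ is increasing.

Substituting $s=q(x)$ on both half-lines, and using (3.7) and $\kappa'=c+sc'$, we obtain
$$\int I(q)\,dx=\int_0^{s_1}\frac{-scc'}{\alpha_0\Delta}\,ds=-\frac1{\alpha_0}\int_0^{s_1}s\Delta'\,ds=\frac{\Phi(\alpha_0\delta)}{\alpha_0}<a$$
and
$$\int q\big(\delta u(q)-\kappa'(q)\big)dx=\int_0^{s_1}\frac{2\alpha_0\delta-c\kappa'}{\alpha_0\Delta}\,ds=-\frac1{\alpha_0}\int_0^{s_1}(s\Delta)'\,ds=0.\tag{3.8}$$
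For $x\ne0$ and $j=\lfloor xS\rfloor$,
$$\beta\sqrt{e^{2\alpha_1/S}q_{j+1}^2-q_j^2}\ \to\ q\sqrt{2\delta(\alpha_1+q'/q)}\ >\ \delta q\,u(q),$$
with $q$ and $q'$ evaluated at $x$. Fatou's lemma, (3.6) and (3.8) give $\liminf\Gamma/S>0$. □

The next lemma applies this one path to an arbitrary schedule.

**Lemma 2.** *Let $a>0$, $\alpha_1>\alpha$ and $n=\lceil S^{3/2}\rceil$. There are $a_1\in(0,a)$ and $\eta>0$ such that eventually the following holds. For all numbers $\sigma_0,\dots,\sigma_{n-1}>0$ there is an event $\mathcal E$, determined by $(M_j,B_j)_{j<n}$, with $P(\mathcal E)\ge e^{-a_1S}$, on which*
$$\hat r_n\ge\eta\,e^{-\alpha_1n/S}\sum_{j<n}\sigma_j\quad\text{for every }\hat r_0\ge0.$$

*Proof.* Take $q$ from Lemma 1. For $k\in\mathbb Z$ the numbers $p_{k,j}=e^{\alpha_1(j-n)/S}q_{j+k}$ are nondecreasing in $j$. Summing (3.4) gives
$$q_{n+k}\,\hat r_n\ge Z_k:=\sum_{j<n}\sigma_j\Big(\sqrt{p_{k,j+1}^2-p_{k,j}^2}\,B_j-p_{k,j}M_j\Big).$$
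Define a probability $P_k$, with expectation $E_k$, by
$$\frac{dP_k}{dP}=\prod_{j<n}\exp\big(\kappa(q_{j+k})-q_{j+k}M_j\big).$$
Then $E_kM_j=\kappa'(q_{j+k})$, and the law of $B_j$ is unchanged. Summing the absolutely convergent series over all shifts, we find
$$\sum_{k\in\mathbb Z}E_kZ_k=\Gamma\sum_{j<n}\sigma_je^{\alpha_1(j-n)/S}.$$
By Lemma 1 and (3.6), there is $\eta>0$ with $\Gamma\ge2\eta\sum_kq_{n+k}$ eventually. Also $Z_k=0$ whenever $q_{n+k}=0$. So for some $k$ with $q_{n+k}>0$ the variable $Z=Z_k/q_{n+k}$ satisfies
$$\hat r_n\ge Z,\qquad E_kZ\ge2\eta\,e^{-\alpha_1n/S}\sum_{j<n}\sigma_j.$$
Let $\mathcal E=\{Z\ge\frac12E_kZ\}$. It remains to estimate its probability.

We have $|Z|\le\sum\sigma_j(B_j+|M_j|)$. Since $q$ is bounded, (3.2) gives $E_kZ^2\le CS(\sum\sigma_j)^2$. From $\frac12E_kZ\le E_k(Z\mathbf 1_{\mathcal E})$ and the Cauchy–Schwarz inequality,
$$P_k(\mathcal E)\ge\frac{(E_kZ)^2}{4E_kZ^2}\ge\frac{\eta^2e^{-2\alpha_1n/S}}{CS}=e^{-o(S)}.$$
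For $\theta\in(0,1)$, Taylor's formula gives
$$\ln E\Big(\frac{dP_k}{dP}\Big)^{1+\theta}=\sum_{j<n}\big[(1+\theta)\kappa(q_{j+k})-\kappa((1+\theta)q_{j+k})\big]\le\theta\sum_{j\in\mathbb Z}\big(I(q_j)+C\theta q_j^2\big),$$
with $C$ independent of $\theta$. By Hölder's inequality and (3.6),
$$\ln P(\mathcal E)\ge\frac{1+\theta}\theta\ln P_k(\mathcal E)-\frac1\theta\ln E\Big(\frac{dP_k}{dP}\Big)^{1+\theta}\ge-S\Big(\int I(q)\,dx+C\theta+o(1)\Big).$$
Choose $a_1$ strictly between $\int I(q)\,dx$ and $a$, and then $\theta$ small. □

**Proposition 1.** *Let $a>0$ and $\bar\alpha>\alpha$. There is $a_2\in(0,a)$ such that eventually, for every integer $T\in[e^{a_2S},e^S]$, every deterministic schedule and every $\hat r_0>0$,*
$$P\big(\hat r_T\le\hat r_0e^{-\bar\alpha T/S}\big)\le T^{-2}.$$

*Proof.* Choose $\alpha<\alpha_1<\alpha_2<\bar\alpha$. Take $n,a_1,\eta$ from Lemma 2, and any $a_2\in(a_1,a)$. Define the deterministic numbers
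$$v_t=\hat r_0e^{-\bar\alpha T/S}+S\sum_{t\le j<T}\sigma_j,\qquad0\le t\le T.$$
Let $\mathcal G$ be the event that $\hat r_T\le v_T$ and that $M_t\le S$ and $B_t\ge T^{-4}$ for all $t<T$. By (3.2), the conditions on $M_t$ and $B_t$ eventually fail with probability at most $T^{-2}/2$. So it suffices to prove $P(\mathcal G)\le T^{-2}/2$, and we may assume $\mathcal G\ne\varnothing$.

On $\mathcal G$ we have $\hat r_{t+1}\ge\hat r_t-S\sigma_t$. Therefore
$$\hat r_t\le v_t\quad\text{for all }t\le T.\tag{3.9}$$
In particular $v_0\ge\hat r_0$, and $\sigma_tT^{-4}\le\hat r_{t+1}\le v_{t+1}$. Thus the schedule satisfies
$$\ln\frac{v_0}{v_T}\ge\frac{\bar\alpha T}S,\qquad\ln\frac{v_t}{v_{t+1}}\le\ln(1+ST^4)\le5S.$$

Divide $[0,T)$ into windows $[t,t+n)$ and a shorter remainder. Call a window *fast* if $v_t\ge e^{\alpha_2n/S}v_{t+n}$. If $k$ windows are fast, then
$$\bar\alpha T/S\le\alpha_2T/S+5Sn(k+1),$$
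so $k\ge e^{a_2S-o(S)}$.

Apply Lemma 2 to each fast window. On the resulting event, eventually,
$$\hat r_{t+n}\ge\frac\eta Se^{-\alpha_1n/S}(v_t-v_{t+n})\ge\frac\eta Se^{-\alpha_1n/S}\big(e^{\alpha_2n/S}-1\big)v_{t+n}>v_{t+n},$$
because $n/S\ge\sqrt S$. By (3.9), none of these $k$ events occurs on $\mathcal G$. They are independent, so eventually $P(\mathcal G)\le\exp(-ke^{-a_1S})\le T^{-2}/2$. □

For $a=0$ we need the classical bound for unrestricted step sizes, cf. [2, 12]. We include a proof which covers arbitrary selection.

**Proposition 2.** *Let $a=0$ and $\bar\alpha>\alpha$. Eventually there are $\mathcal F_{t+1}$-measurable variables $\zeta_t\ge\ln(r_t/r_{t+1})$ with*
$$E(\zeta_t\mid\mathcal F_t)\le\bar\alpha/S,\qquad E(\zeta_t^2\mid\mathcal F_t)\le C/S^2.$$

*Proof.* Here $D/S\to1$ and $\alpha=c_0^2/2$. For a constant $k>0$ put
$$\zeta(u)=\max\{-\ln\Psi(1,u,M,B),\,-k/D\}.$$
As in (3.5), $-k\le D\zeta(u)\le DM^2/(2B^2)$. So $D\zeta(u)$ is eventually bounded in $L^2$, uniformly in $u$.

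If $Du\to v\in[0,\infty]$ along a subsequence, then $D\zeta(u)$ converges in law to $\max\{vM-v^2/2,-k\}$. For $v=\infty$ this limit is read as $-k$, and it follows from $\Psi^2\ge1+u(uB^2-2M)$. Hence
$$\limsup\ \sup_uD\,E\zeta(u)\le\max_{v\in[0,\infty]}E\max\{vM-v^2/2,-k\}.$$
The expectations on the right are continuous on the compact set $[0,\infty]$. As $k\to\infty$ they decrease to $vc_0-v^2/2\le\alpha$. So their maximum is below $\bar\alpha$ for some $k$. By (3.3), we can take for $\zeta_t$ the variable $\zeta(\sigma_t/r_t)$ computed from $(M_t,B_t)$. □

## 4. A Lyapunov function for geometric schedules

Let the algorithm run on $f\in\mathcal C_L$. It uses only comparisons, so we may assume that $f$ satisfies (2.3) and that $\min f=f(0)=0$. Put $R=\sqrt{2f}$. It is standard that (2.3) makes $\nabla f$ Lipschitz with constant $L$ and gives
$$|x|\le R(x)\le\sqrt L\,|x|,\qquad R\le|\nabla f|\le\sqrt L\,R.\tag{4.1}$$
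In particular $R$ is Lipschitz with constant $\sqrt L$. Let
$$W_t=L\max_\pi\Big|\sum_iw_iG_t^{\pi(i)}\Big|^2+L\max_i|G_t^i|^2-\min_i|G_t^i|^2.$$
Then $L|Y_t|^2\le W_t\le2L\sum_i|G_t^i|^2$. The variance and the Laplace transform of the chi-square law give
$$W_t/S\to\chi\delta\ \text{ in probability},\qquad Ee^{\theta W_t}\le e^{C\theta S}\ \text{ for }0\le\theta\le\frac1{8L}.\tag{4.2}$$

**Lemma 3.** *Let $z_t=R(X_t)/\sigma_t$. Then $R(X_{t+1})/\sigma_t\le z_t+\sqrt{W_t}$. If $z_t>0$, then also*
$$\frac{R(X_{t+1})}{\sigma_t}\le z_t-g_tM_t'+\frac{W_t}{2z_t}.$$
*Here $g_t\in[1,\sqrt L]$ is $\mathcal F_t$-measurable, the conditional law of $(M_t',W_t)$ given $\mathcal F_t$ depends only on $w,L,d$, and $M_t'$ has the law of $M$.*

*Proof.* The first bound is the Lipschitz property of $R$. For the second, omit the index $t$ and evaluate $f$, $\nabla f$ and $R$ at $X$. Let $g=|\nabla f|/R$ and $e=-\nabla f/|\nabla f|$, and put $M'=\max_\pi\sum_iw_i\langle G^{\pi(i)},e\rangle$. The claims about the law follow from rotation invariance.

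The selection minimizes $\sum_iw_if(X+\sigma G^{\pi(i)})$ over all $\pi$. Comparing it with the permutation which defines $M'$, we get from (2.3)
$$-\sigma|\nabla f|\langle Y,e\rangle+\frac{\sigma^2}2\min_i|G^i|^2\le-\sigma|\nabla f|M'+\frac{L\sigma^2}2\max_i|G^i|^2.$$
Another application of (2.3) gives $R(X+\sigma Y)^2\le R^2-2\sigma gRM'+\sigma^2W$. Now use $\sqrt{R^2+x}\le R+x/(2R)$. □

From now on let
$$\tau=(1-\varepsilon)\rho_{d,b}/\chi,\qquad z^\star=(1-\varepsilon/2)c_0/\tau,\qquad m=b+d^2.$$
Note that $\tau\asymp1/S$, $z^\star=O(S)$, $m\ge S^2/2$ and $\ln m=aS+o(S)$.

**Proposition 3.** *Let $\sigma_t=\sigma_0e^{-\tau t}$ and $z_0\le1$. Then, uniformly in $f$ and in the initial values,*
$$P(z_t\le z^\star\text{ for all }t\le m)\to1.$$

*Proof.* Put $\alpha'=(1-\varepsilon)\alpha/\chi=\lim S\tau$ and $\alpha''=(1-\varepsilon/2)\alpha/\chi$. On the open interval of those $x>0$ for which $\alpha''x+\chi\delta/(2x)<c_0$, define $s(x)>0$ by
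$$c\big(\sqrt L\,s(x)\big)=\alpha''x+\frac{\chi\delta}{2x}.\tag{4.3}$$
For $y>0$ the set $\{x>0:\alpha''x+\chi\delta/(2x)<y\}$ has length $\sqrt{(y^2-2\alpha''\chi\delta)_+}/\alpha''$. By Fubini's theorem,
$$\int s(x)\,dx=\frac{\chi}{\sqrt L}\cdot\frac{\Phi(\alpha''\chi\delta)}{\alpha''\chi}>a.$$
The inequality follows from (2.2), since $\alpha''\chi<\alpha$ and $\chi\ge\sqrt L$.

Choose a compact subinterval $[x_0,x_1]$ with $a_3:=\int_{x_0}^{x_1}s\,dx>a$. Since $x_1<c_0/\alpha''$ and $1-\varepsilon<(1-\varepsilon/2)^2$, eventually $x_1S\le z^\star$. Extend $s$ from $[x_0,x_1]$ to $\mathbb R$ by its values at the endpoints, and define the increasing function
$$V(z)=\exp\int_{x_0S}^zs(y/S)\,dy.$$

We claim that eventually
$$E(V(z_{t+1})\mid\mathcal F_t)\le V(z_t)\quad\text{whenever }x_0S\le z_t\le x_1S.\tag{4.4}$$
By Lemma 3, it suffices to show that $EV(z+\zeta)\le V(z)$ for $z/S\in[x_0,x_1]$ and $g\in[1,\sqrt L]$, where
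$$\zeta=(e^\tau-1)z+e^\tau\Big(\frac W{2z}-gM'\Big).$$
Suppose that this fails along a subsequence. We may assume that $z/S\to x$ and $g\to g_0$. Then $\ln(V(z+\zeta)/V(z))$ converges in law to
$$s(x)\Big(\alpha'x+\frac{\chi\delta}{2x}-g_0M\Big).$$
It is bounded in modulus by $C(1+|M'|+W/S)$, so by (4.2) the ratios $V(z+\zeta)/V(z)$ are uniformly integrable. Their expectations tend to
$$\exp\Big[s(x)\Big(\alpha'x+\frac{\chi\delta}{2x}\Big)-\kappa(g_0s(x))\Big].$$
For $s=s(x)$ we have $\kappa(g_0s)=g_0s\,c(g_0s)\ge s\,c(\sqrt Ls)$, because $c$ decreases and $c(\sqrt Ls)>0$. By (4.3) and $\alpha'<\alpha''$ the limit is less than $1$. This contradiction proves (4.4).

If $z_t<x_0S$, the first bound of Lemma 3 gives $z_{t+1}\le x_0S+C+2\sqrt{W_t}$. Since $2\sqrt{W_t}\le\sqrt S+W_t/\sqrt S$, it follows from (4.2) that $E(V(z_{t+1})\mid\mathcal F_t)\le e^{C\sqrt S}$.

Hence $V(z_t)-te^{C\sqrt S}$, stopped when $z_t$ first exceeds $x_1S$, is a supermartingale. Eventually $V(z_0)\le1$, while $V(x_1S)=e^{a_3S}$. Therefore
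$$P\Big(\max_{t\le m}z_t>x_1S\Big)\le\big(1+me^{C\sqrt S}\big)e^{-a_3S}\to0.\qquad\square$$

## 5. Proofs of Theorem 1 and Theorem 2

We continue to work along (3.1) and fix $\bar\alpha\in(\alpha,(1+\varepsilon)\alpha)$. By the *strong law* we mean the strong law of large numbers for martingale differences with bounded second moments.

*Proof of Theorem 1.* Here we may assume that $b\to\infty$. Let $a>0$. We condition on $\mathcal F_0$ and apply Proposition 1 with $T=b$. The probability in (a) is then eventually at most $b^{-2}$.

Let $a=0$. By Proposition 2, the event in (a) forces the martingale $\sum_{t<b}(\zeta_t-E(\zeta_t\mid\mathcal F_t))$ to exceed a fixed positive multiple of $b/S$. Its variance is at most $Cb/S^2$, so the probability is at most $C/b$.

Part (b) follows from Proposition 3 and (4.1). □

*Proof of Theorem 2(a).* If $a=0$, Proposition 2 and the strong law give $\limsup_t t^{-1}\ln(1/r_t)\le\bar\alpha/S$ a.s., which is enough.

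Let $a>0$. Take $a_2$ from Proposition 1 and divide time into blocks of length $T=\lceil e^{a_2S}\rceil$. At the beginning $iT$ of each block, start a comparison chain from $r_{iT}$ with the schedule $\Pi_{iT}$. Call the block *exceptional* if this chain ends at or below $r_{iT}e^{-\bar\alpha T/S}$. Given $\mathcal F_{iT}$, this has probability at most $T^{-2}$. By the strong law, exceptional blocks have upper density at most $T^{-2}$ a.s.

In a block which is not exceptional and contains no revision, $\ln(1/r)$ increases by at most $\bar\alpha T/S$. Let $\mathcal B_t$ be the set of $j<t$ which do not lie in such a block completed by time $t$. Almost surely, for all large $t$ with $N_t\le t/b$,
$$\#\mathcal B_t\le2tT^{-2}+Tt/b+T\le te^{-\eta S}.$$
Here $\eta>0$ is a constant, which exists because $0<a_2<a$.

By (3.5) and the law of large numbers, $\sum_{j<t}\gamma_j^2\le Ct$ for large $t$. For the times under consideration the Cauchy–Schwarz inequality gives
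$$\ln\frac{r_0}{r_t}\le\frac{\bar\alpha t}S+\sum_{j\in\mathcal B_t}\gamma_j\le t\Big(\frac{\bar\alpha}S+Ce^{-\eta S/2}\Big).$$
The last bracket is eventually smaller than $(1+\varepsilon)\rho_{d,b}$. □

*Proof of Theorem 2(b).* We construct a control with almost sure rate at least $(1-o(1))\tau$. Applying the construction with $\varepsilon/2$ in place of $\varepsilon$ then proves the assertion.

Put $\Lambda=\tau m$. Since $m\ge S^2/2$, we have $\Lambda\ge\sqrt m/C$. Divide time into epochs of length $m$. In epoch $i$ use
$$\sigma_{im+j}=\bar\sigma_ie^{-\tau j},\qquad0\le j<m,$$
where $\bar\sigma_0=\sigma_0$. At the end of the epoch compute the bit
$$J_i=\mathbf 1\Big\{\Big|\sum_{j<m}Y_{im+j}\Big|>(1-\varepsilon/4)c_0m\Big\},$$
and set
$$\bar\sigma_{i+1}=\begin{cases}me^{-\Lambda}\bar\sigma_i,&J_i=0,\\ e^{4\Lambda}\bar\sigma_i,&J_i=1.\end{cases}$$
The schedule is revised only at multiples of $m$, so $N_t\le t/b$.

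Let $\bar z_i=R(X_{im})/\bar\sigma_i$ and $H_i=\sqrt L\sum_{j<m}\max_l|G_{im+j}^l|$. The variables $H_i$ are independent and identically distributed, and $EH_i\le Cm\sqrt d\le Cm^{5/4}$. The Lipschitz property of $R$ gives
$$R(X_{im+j})\le\bar\sigma_i(\bar z_i+H_i),\qquad0\le j\le m.\tag{5.1}$$
Call epoch $i$ *regular* if

- **(R1)** $H_i\le m^2$,
- **(R2)** $\bar z_i\le1$ implies $J_i=0$ and $\bar z_{i+1}\le1$,
- **(R3)** $\bar z_i\ge e^\Lambda$ implies $J_i=1$.

We show that, given $\mathcal F_{im}$, the epoch is regular with probability $1-o(1)$, uniformly in the past. For (R1) this is Markov's inequality.

Suppose that $\bar z_i\le1$, and put $x_j=e^{\tau j}X_{im+j}/\bar\sigma_i$. By Proposition 3, with conditional probability $1-o(1)$,
$$|x_j|\le e^{\tau j}R(X_{im+j})/\bar\sigma_i\le z^\star,\qquad0\le j\le m.$$
Since $Y_{im+j}=e^{-\tau}x_{j+1}-x_j$, we then have
$$\Big|\sum_{j<m}Y_{im+j}\Big|\le(2+\tau m)z^\star=(1-\varepsilon/2+o(1))c_0m.$$
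Thus eventually $J_i=0$ and $\bar z_{i+1}\le z^\star/m\le1$. This proves the claim for (R2).

Suppose that $\bar z_i\ge e^\Lambda$. Let $v=\nabla f(X_{im})$ and $e=-v/|v|$. By (4.1), $|v|\ge e^\Lambda\bar\sigma_i$. Under (R1), every $t$ in the epoch satisfies $|X_t-X_{im}|\le m^2\bar\sigma_i$ and $|G_t^l|\le m^2$. So (2.3) and the Lipschitz property of $\nabla f$ give
$$\Big|\frac{f(X_t)-f(X_t+\sigma_tG_t^l)}{\sigma_t|v|}-\langle G_t^l,e\rangle\Big|\le2Lm^4e^{-\Lambda}=o(1).$$
It follows that
$$\langle Y_t,e\rangle\ge\max_\pi\sum_lw_l\langle G_t^{\pi(l)},e\rangle-o(1).$$
Given $\mathcal F_{im}$, these maxima are independent copies of $M$. The weak law of large numbers proves the claim for (R3).

We now count the epochs with $J_i=1$. Put
$$y_i=\frac{(\ln\bar z_i)_+}\Lambda,\qquad h_i=\frac{\ln(1+H_i)}\Lambda,\qquad U_i=\lceil y_i/3\rceil.$$
Since $\Lambda/\ln m\to\infty$ and $EH_i\le Cm^{5/4}$, we have $Eh_i^2\le C$, and eventually (R1) implies $h_i\le1$. By (5.1),
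$$y_{i+1}\le y_i+h_i+1\ \text{ always},\qquad y_{i+1}\le(y_i+h_i-4)_+\ \text{ if }J_i=1.$$
In a regular epoch there are three possibilities.

- If $y_i=0$, then $J_i=0$ and $U_{i+1}=0$.
- If $y_i>0$ and $J_i=1$, then $y_{i+1}\le(y_i-3)_+$, so $U_{i+1}\le U_i-1$.
- If $y_i>0$ and $J_i=0$, then $y_i<1$ by (R3), so $y_{i+1}<3$ and $U_{i+1}\le1=U_i$.

Hence in every epoch
$$J_i+U_{i+1}-U_i\le(3+h_i)\,\mathbf 1\{\text{epoch }i\text{ is not regular}\}.$$
The right side has bounded second moment. By the Cauchy–Schwarz inequality, its conditional expectation given $\mathcal F_{im}$ is at most a deterministic number $\omega=o(1)$. By the strong law,
$$\limsup_{k\to\infty}\frac1k\Big(U_k+\sum_{i<k}J_i\Big)\le\omega\quad a.s.$$

For $t$ in epoch $k$, (4.1) and (5.1) give
$$\ln|X_t|\le\ln\bar\sigma_k+\Lambda(y_k+h_k)\le\ln\sigma_0-k(\Lambda-\ln m)+5\Lambda\Big(U_k+\sum_{i<k}J_i\Big)+\Lambda h_k.$$
Since $h_k/k\to0$ a.s. as $k\to\infty$, we conclude that
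$$\liminf_{t\to\infty}\frac1t\ln\frac1{|X_t|}\ge\tau\Big(1-\frac{\ln m}\Lambda-5\omega\Big)=(1-o(1))\tau\quad a.s.\qquad\square$$

*Proof of Corollary 1.* If $\liminf N_t/t=0$, then for every $b$ there are infinitely many $t$ with $N_t\le t/b$. As $\rho_{d,b}\to0$ for $b\to\infty$, Theorem 2(a) gives the first assertion.

For the second, fix $d$ and let $b$ run through all positive integers in (3.1). Then $\delta=0$, $a=1$, $\alpha=\Phi(0)$ and $S\sim\ln b$. Apply Proposition 1 with $T=b$ and an arbitrary $\bar\alpha>\Phi(0)$, and then the Borel–Cantelli lemma.

For the third, Theorem 2 with $L=1$ shows that the optimal rate is $(1+o(1))\rho_{d,b}$, and $b=1$ corresponds to unrestricted controls. By homogeneity,
$$\frac{\rho_{d,b}}{\rho_{d,1}}=\frac{\rho(1,\mu d^{-1}\ln b)}{\rho(1,0)}.$$
The function $A\mapsto\rho(1,A)$ is continuous and nonincreasing, and $\rho(1,A)<\rho(1,0)$ for $A>0$. So the ratio tends to $1$ exactly when $\ln b=o(d)$. □
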